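\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbH}{{\mathbb H}}
\newcommand{\bbZ}{{\mathbb Z}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbN}{{\mathbb N}}
\newcommand{\bbD}{{\mathbb D}}
\newcommand{\calf}{{\cal F}}
\newcommand{\calg}{{\cal G}}
\newcommand{\sfp}{{\sf p}}
\newcommand{\sfe}{{\sf e}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Almost sure local asymptotic quadraticity implies the large deviation
estimate at almost every parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\ \
The Ibragimov-Has'minskii-Kutoyants program has two inputs: a local expansion of the
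likelihood random field, and a large deviation estimate that excludes the rest of the
parameter space. We show that, at almost every parameter of an identifiable model, the
second input follows from an almost sure version of the first.
Suppose that the log likelihood of a filtered experiment is locally asymptotically
quadratic almost surely, on bounded sets of the local parameter only, and that a single
observation has bounded influence. Then the posterior distribution is asymptotically a
countable mixture of normal laws with convergent weights. If any consistent estimator
exists, we obtain the integrated large deviation estimate, an almost sure
Bernstein-von Mises theorem and a first-order efficient estimator.
No key index, moment condition, ergodicity or differentiability is assumed, and the
scaling matrices may be random and arbitrarily ill-conditioned.
Convergence in probability is not enough: a uniformly locally asymptotically normal model
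can have consistent estimators but none with a prescribed rate.
In ergodic statistics, the local conditions reduce to a moment bound for the observed
information at the true value.

\medskip
\noindent{\it Keywords and phrases}\ \
Ibragimov-Has'minskii theory, quasi-likelihood analysis, large deviation estimate,
Bernstein-von Mises theorem, Doob's theorem, cutting plane, non-ergodic statistics.

\section{Introduction}
Ibragimov and Has'minskii \cite{IH} derived the asymptotic behavior of estimators from two
properties of the likelihood ratio random field, and Kutoyants \cite{Kut} carried their
method over to stochastic processes. The first property is local. For a log likelihood
$\bbH_n$ and scaling matrices $a_n\to0$, it typically says that the random field
$\bbZ_n(u)=\exp\{\bbH_n(\theta^*+a_nu)-\bbH_n(\theta^*)\}$ is locally asymptotically
quadratic (LAQ):
\begin{equation}\label{laq}
\bbZ_n(u)=\exp\Big(\Delta_n[u]-\frac12\Gamma[u^{\otimes2}]+r_n(u)\Big),\qquad
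\sup_{|u|\leq K}|r_n(u)|\to0\quad(K>0).
\end{equation}
The second property is a large deviation estimate. In the integrated form needed for
Bayesian inference with a prior density $\varpi$, it reads
\begin{equation}\label{ld}
\lim_{r\to\infty}\limsup_{n\to\infty}
P_{\theta^*}\bigg[\int_{|u|\geq r}\bbZ_n(u)\varpi(\theta^*+a_nu)\,du>\ep\bigg]=0
\qquad(\ep>0).
\end{equation}
Taylor's formula and a law of large numbers usually give (\ref{laq}). For dependent data,
the difficult part is (\ref{ld}).

The quasi-likelihood analysis (QLA) of Yoshida \cite{Y11,Y21} provides a general sufficient
condition. It derives a polynomial type large deviation (PLD) inequality from negative
moments of a key index of identifiability and from moment bounds uniform in the parameter.
The singular values of $a_n$ must be comparable, and different rates are treated one after
another. In non-ergodic statistics, non-degeneracy of the key index is a problem in its own
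right (Uchida and Yoshida \cite{UY}). As noted in \cite{Y21}, the difficulty is already
present for a genuine likelihood.

The other general theories we know of also assume something beyond the local expansion.
Le Cam's construction of efficient estimators starts from an estimator that already has the
right rate (Le Cam and Yang \cite{LY}). Posterior normality for stochastic processes was
proved under a condition on the likelihood outside a fixed neighborhood (Heyde and Johnstone
\cite{HJ}), under such a condition outside a shrinking neighborhood (Sweeting and Adekola
\cite{SA}, Weng and Tsai \cite{WT}), and under the conditions of \cite{IH} (Ghosal, Ghosh and
Samanta \cite{GGS}). An estimate of the type (\ref{ld}) is among the assumptions of Schwarz
type model comparison for LAQ models (Eguchi and Masuda \cite{EM}) and of the semiparametric
Bernstein-von Mises theorem (Bickel and Kleijn \cite{BK}).

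This paper shows that such an assumption is unnecessary for almost every parameter.
Suppose that, for Lebesgue almost every $\theta^*$, the convergence in (\ref{laq}) holds
\emph{almost surely} with a positive-definite $\Gamma$, and the oscillation of
$\bbH_n-\bbH_{n-1}$ on the same neighborhoods stays bounded. We prove that
\begin{quote}
\it the estimate (\ref{ld}) holds for almost every $\theta^*$ if and only if the parameter is
almost surely determined by the entire sequence of observations.
\end{quote}
In that case the posterior is asymptotically normal almost surely, and a localized Bayesian
estimator is first-order efficient (Theorems \ref{thm:bvm} and \ref{thm:qla}).
Without identifiability, the observations still determine the parameter up to countably many
candidates, and the posterior is asymptotically a mixture of normal laws around them
(Theorem \ref{thm:mix}). The statements on the posterior need neither a deterministic scaling
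nor convergence of the information.

The nearest antecedent is Doob's theorem \cite{Doob}, by which identifiability gives posterior
consistency at almost every parameter. It confines the posterior to a \emph{fixed}
neighborhood, whereas (\ref{laq}) concerns a neighborhood of size $a_n$. Nothing is assumed
about the region in between. If the expansion held on sufficiently fast growing sets of $u$,
one could follow a local maximum as $n$ increases, in the spirit of multi-step estimators
(Robinson \cite{Rob}, Kamatani and Uchida \cite{KU}). Bounded sets do not permit this.
The sequence $\Delta_n$ is in general almost surely unbounded, so the maximum lies outside the
range of (\ref{laq}) infinitely often.

We instead maintain a decreasing convex set on which $\bbH_n$ is concave up to a bounded
error. When a point without quadratic structure appears in the set, we discard a half-space
on its downhill side, a device borrowed from the cutting plane methods of convex programming
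(Newman \cite{New}). The key estimate, Proposition \ref{prop:cut}, says that a fixed fraction of
the discarded posterior mass consists of parameters at which the local conditions fail at that
time. Every parameter is discarded at most once. Hence the probability of ever losing the true
value is controlled by the probability that the local conditions ever fail at it, and no rate
of convergence is needed.

Section \ref{sec:main} contains the general theory. In Section \ref{sec:erg} we show that in
ergodic statistics a single one of the moment conditions of \cite{Y21} implies our local
conditions. Section \ref{sec:sharp} shows that the almost sure convergence, the condition on
the increments and the exceptional null set cannot be dispensed with. Our results concern
genuine likelihoods, and they do not assert convergence of moments. Indeed, they cover models
for which the PLD inequality is false.

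\section{The large deviation estimate in non-ergodic statistics}\label{sec:main}
Let $(\Omega,\calf)$ be a measurable space with a filtration $(\calf_n)_{n\geq0}$ that
generates $\calf$, and let $\Theta$ be an open set in $\bbR^\sfp$. We consider probability
measures $P_\theta$ $(\theta\in\Theta)$ whose restrictions to $\calf_n$ have densities
$\exp\bbH_n(\theta)$ with respect to a $\sigma$-finite measure. Here $\bbH_n(\theta)$ is
real-valued, $\calf_n$-measurable and continuous in $\theta$.

Fix a continuous, positive probability density $\varpi$ on $\Theta$. Let
$Q(d\theta,d\omega)=\varpi(\theta)d\theta\,P_\theta(d\omega)$, and let $\vartheta$ be the first
coordinate of $\Theta\times\Omega$. The conditional law of $\vartheta$ given $\calf_n$ is the
posterior $\Pi_n(d\theta)\propto\exp(\bbH_n(\theta))\varpi(\theta)d\theta$. We disregard the
null event on which its normalizing constant is infinite. The conditional law of $\vartheta$
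given $\calf$ is denoted by $\Pi_\infty$. We write $\|\cdot\|$ for the total variation norm,
$\star$ for the transpose and $U(\theta,r)$ for an open ball. ``Almost every $\theta$'' refers
to Lebesgue measure.

For a function $g$ on $\Theta$, $\alpha\in GL(\bbR^\sfp)$ and $\zeta\in\bbR^\sfp$, define
\[
\sfe_K(g;\theta,\alpha,\zeta)=\sup_{|u|\leq K}
\Big|g(\theta+\alpha u)-g(\theta)-\zeta[u]+\frac12|u|^2\Big|,
\]
with the value $\infty$ if $\theta+\alpha u\notin\Theta$ for some $|u|\leq K$.
Let $\bbD_n=\bbH_n-\bbH_{n-1}$.

\begin{description}
\item[{\bf[L]}] For almost every $\theta$ and $P_\theta$-almost every $\omega$, there exist
$\alpha_n\in GL(\bbR^\sfp)$ and $\zeta_n\in\bbR^\sfp$, depending on $(\theta,\omega)$ in any
way, with the following properties.
\begin{description}
\item[(i)] $|\alpha_n|\to0$, and $\sfe_K(\bbH_n;\theta,\alpha_n,\zeta_n)\to0$ for every $K>0$.
\item[(ii)] $\limsup_n\sup_{|u|\leq1}|\bbD_n(\theta+\alpha_nu)-\bbD_n(\theta)|<\infty$.
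\end{description}
\item[{\bf[L$^\flat$]}] Condition $[L]$ holds with (ii) replaced by the following.
\begin{description}
\item[(ii$^\flat$)] There exist numbers $R_n\geq1$ such that
$\sfe_{R_n+3}(\bbH_n;\theta,\alpha_n,\zeta_n)\to0$ and
\[
\limsup_{n\to\infty}\frac1{R_n}\sup_{|u|=R_n}
\big\{\bbH_{n-1}(\theta+\alpha_nu)-\bbH_{n-1}(\theta)-\zeta_n[u]\big\}<\infty.
\]
\end{description}
\item[{\bf[I]}] There exists an $\calf$-measurable $\tilde\theta$ such that
$P_\theta[\tilde\theta=\theta]=1$ for almost every $\theta$.
\end{description}

\begin{remark}\label{rem:cond}
(i) The almost sure version of (\ref{laq}) is $[L]$ (i) with $\alpha_n=a_n\Gamma^{-1/2}$ and
$\zeta_n=\Gamma^{-1/2}\Delta_n$. For $\bbH_n$ of class $C^2$, one may also take
$\alpha_n=(-\partial_\theta^2\bbH_n(\theta))^{-1/2}$.

(ii) $[L]$ implies $[L^\flat]$ with $R_n=1$. The weaker condition admits observations that are
not individually negligible, as in explosive models. Suppose that
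$\beta_n=\alpha_{n-1}^{-1}\alpha_n$ and $\beta_n^{-1}$ have operator norms at most $b$, and let
$d_n=|\zeta_n-\beta_n^\star\zeta_{n-1}|$. If
$\sfe_{K(1+d_n+d_{n+1})}(\bbH_n;\theta,\alpha_n,\zeta_n)\to0$ for every $K$, then (ii$^\flat$)
holds with $R_n=1+2b^2d_n$. In fact, the expression in braces is at most
$d_nR_n-R_n^2/(2b^2)+o(1)$.

(iii) $[I]$ holds if some estimator is consistent in probability for almost every $\theta$,
as one sees by taking a $Q$-a.s.\ convergent subsequence. Suppose that the observations take
values in a Polish space and are stationary and ergodic under each $P_\theta$. Then
injectivity of $\theta\mapsto P_\theta$ implies $[I]$, by the ergodic theorem and the
Lusin-Souslin theorem.
\end{remark}

We begin with deterministic estimates. A function $h$ on a convex set is called
\emph{almost concave} if
\[
h(\lambda x+(1-\lambda)y)\geq\lambda h(x)+(1-\lambda)h(y)-4
\]
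for all $x,y$ in the set and all $\lambda\in[0,1]$. Put $c_\sfp=4\sfp+5$ and
$K_M=2(M+c_\sfp)+4$ for $M\in\bbN$.

Let $f$ and $g$ be continuous functions on $\Theta$. They will stand for $\bbH_{n-1}$ and
$\bbH_n$. We call $\theta$ \emph{regular} if there exist $\alpha\in GL(\bbR^\sfp)$,
$\zeta\in\bbR^\sfp$ and $R\geq1$ such that, with $N=R\vee K_M$,
\begin{align}
&\sfe_{N+3}(g;\theta,\alpha,\zeta)<1,\label{rega}\\
&\sup_{|u|=R}\big\{f(\theta+\alpha u)-f(\theta)-\zeta[u]\big\}<MR.\label{regb}
\end{align}
Let $G=G_M(f,g)$ be the set of regular points. The inequalities are strict, so
$\{(\theta,f,g);\,\theta\in G_M(f,g)\}$ is open in $\Theta\times C(\Theta)^2$, where $C(\Theta)$
carries the topology of locally uniform convergence. For each $\theta\in G$, fix a triple
$(\alpha,\zeta,R)$ as above, and call $\theta+\alpha U(0,N)$ the \emph{window} of $\theta$.
Let $O$ be the union of all windows. It is an open set containing $G$.

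\begin{lemma}\label{lem:ac}
\begin{description}
\item[(a)] $g$ is almost concave on every segment contained in $O$.
\item[(b)] If $h$ is almost concave on a bounded convex set $S\subset\bbR^\sfp$, then there is
a strictly concave function $F$ such that $h\leq F\leq h+c_\sfp$ on $S$.
\item[(c)] Let $m\geq1$ and $K=2m+4$. Suppose that $h$ is almost concave on $[0,s]$, $h(0)=0$,
and $h(t)\leq mt-t^2/2+1$ for $0\leq t\leq K\wedge s$. Then $h(s)\leq K^2-s$.
\end{description}
\end{lemma}
\begin{proof}
(a) On a closed segment in $O$, let $\psi$ be the chord of $g$ minus $g$. Suppose that $\psi$
has a maximum $\mu>0$, attained at $z$. Take a window containing $z$, and parametrize the line as
$z+sv$ with $|\alpha^{-1}v|=1$. Let $[-s_1,s_2]$ be the part of $[-3,3]$ that corresponds to
points of the segment. We may assume $0<s_1\leq s_2$. By (\ref{rega}), $\psi(s)-s^2/2$ is within
$1$ of an affine function on this interval. Hence
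\[
\mu=\psi(0)\leq\frac{s_2\psi(-s_1)+s_1\psi(s_2)}{s_1+s_2}-\frac{s_1s_2}2+2.
\]
This excludes $s_1=s_2=3$. So $-s_1$ is an end of the segment, where $\psi=0$. Then
$\mu\leq\mu/2+2$, that is, $\mu\leq4$.

(b) This is essentially the theorem of Hyers and Ulam \cite{HU}. Let $F_0(y)$ be the supremum of
$\sum_i\lambda_ih(y_i)$ over all convex combinations $y=\sum_i\lambda_iy_i$ in $S$. By
Carath\'eodory's theorem in $\bbR^{\sfp+1}$, combinations of $\sfp+2$ points suffice. Induction
on the number of points gives $h\leq F_0\leq h+4(\sfp+1)$. Since $F_0$ is concave, we can take
$F(y)=F_0(y)+1-\delta|y|^2$ with a small $\delta>0$.

(c) If $s\leq K$, then $h(s)+s\leq(m+1)^2/2+1\leq K^2$. If $s>K$, then
$(K/s)h(s)\leq h(K)+4\leq5-2K\leq-K$, so that $h(s)\leq-s$.
\end{proof}

\begin{proposition}\label{prop:cut}
There exists a constant $C_M$, depending only on $M$ and $\sfp$, with the following property.
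Let $S$ be an open convex set with compact closure in $\Theta$, and suppose that $f$ is almost
concave on $S$. Then there is an open convex set $S'\subset S$, possibly empty, such that $g$ is
almost concave on $S'$ and
\begin{equation}\label{cut}
\int_{(S\setminus S')\cap G}e^{g(\theta)}d\theta
\leq C_M\int_{(S\setminus S')\setminus G}e^{g(\theta)}d\theta.
\end{equation}
\end{proposition}
\begin{proof}
{\it Step 1: the cuts.} Take a strictly concave $F$ with $f\leq F\leq f+c_\sfp$ on $S$.
For $x\in S$, let $\nu(x)$ be a supergradient of $F$ at $x$. If $x$ is the maximum point of $F$,
let $\nu(x)$ instead be any nonzero vector. In either case $\nu(x)\neq0$, and
\begin{equation}\label{down}
F<F(x)\quad\text{on}\quad H_x:=\{y\in S;\ \nu(x)[y-x]<0\}.
\end{equation}
Let $H=\bigcup_{x\in S\setminus O}H_x$, and let $S'$ be the interior of the convex set
$S\setminus H$. Every $x\in S\setminus O$ lies in the closure of $H_x$. Therefore $S'\subset O$,
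and $g$ is almost concave on $S'$ by Lemma \ref{lem:ac} (a). The boundary of a convex set is
Lebesgue null, so we may replace $S\setminus S'$ by $H$ in (\ref{cut}).

{\it Step 2: reduction to rays.} By Lindel\"of's theorem, $H$ is a union of countably many of the
open sets $H_x$. By monotone convergence, it suffices to treat a finite union
$H_{x_1}\cup\dots\cup H_{x_k}$ with $x_i\in S\setminus O$. Order the points so that
$F(x_1)\leq\dots\leq F(x_k)$, and split the union into the disjoint sets
$B_i=H_{x_i}\setminus\bigcup_{j<i}H_{x_j}$. By (\ref{down}) and the ordering, $x_i$ belongs to the
convex set $S\setminus\bigcup_{j<i}H_{x_j}$. Hence $y\in B_i$ implies $(x_i,y]\subset B_i$.

We use polar coordinates about $x=x_i$. Fix a unit vector $v$ such that the ray
$\{x+tv;\,t>0\}$ meets $B_i$. It does so for $t$ in an interval with end points $0$ and $\ell$.
Write $f(t)$ and $g(t)$ for the values at $x+tv$, regard $G$ and $O$ as sets of $t$, and put
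$w(t)=t^{\sfp-1}e^{g(t)}$. It remains to prove
\begin{equation}\label{ray}
\int_{(0,\ell)\cap G}w\,dt\leq C_M\int_{(0,\ell)\setminus G}w\,dt.
\end{equation}
By concavity and (\ref{down}), $F$ decreases along the ray. Thus
\begin{equation}\label{mono}
f(t')\geq f(t)-c_\sfp\qquad(0\leq t'\leq t<\ell).
\end{equation}

{\it Step 3: the slope at a regular point.} Let $(a,b)$ be a connected component of
$(0,\ell)\cap O$, and let $t\in(a,b)$ be regular, with triple $(\alpha,\zeta,R)$. Put
$\rho=|\alpha^{-1}v|^{-1}$, $e=\rho\alpha^{-1}v$ and $z=\zeta[e]$. The window of $t$ meets the line
in $(t-N\rho,t+N\rho)$, and it does not contain $x$. Therefore $t-N\rho\geq a\geq0$.
Inequality (\ref{regb}) at $u=-Re$ and (\ref{mono}) give $-c_\sfp+Rz<MR$. Together with
(\ref{rega}), this yields
\begin{equation}\label{slope}
z\leq m:=M+c_\sfp,\qquad
\Big|g(t+s\rho)-g(t)-zs+\frac{s^2}2\Big|<1\quad(|s|\leq K_M).
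\end{equation}
By Lemma \ref{lem:ac} (a) and (c), we have $g(t+s\rho)-g(t)\leq K_M^2-s$ whenever $s\geq0$ and
$t+s\rho<b$. For $-1\leq s\leq0$, (\ref{slope}) gives $g(t+s\rho)-g(t)\geq-m-2$.
Since $t\geq2\rho$, the ratio $(t+s\rho)/t$ is at most $1+s$ in the first case and at least $1/2$
in the second. Consequently
\begin{equation}\label{back}
\int_t^bw\leq C_M\int_{t-\rho}^{t-\rho/2}w,\qquad
C_M:=2^\sfp\exp(K_M^2+m+2)\int_0^\infty(1+s)^{\sfp-1}\exp(-s)\,ds.
\end{equation}

{\it Step 4: the first regular point.} From (\ref{slope}),
$g(t)-2g(t-3\rho)+g(t-6\rho)<-6$. These three points lie in $S$, where $g$ is uniformly
continuous. Hence $\rho$ is bounded away from zero as $t$ ranges over $(a,b)\cap G$. Suppose that
this set is non-empty, and let $t_0$ be its infimum. For regular $t$ close to $t_0$, we then have
$[t-\rho,t-\rho/2]\subset(a,t_0)$. Letting $t\to t_0$ in (\ref{back}), we obtain
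\[
\int_{(a,b)\cap G}w\leq\int_{t_0}^bw\leq C_M\int_a^{t_0}w\leq C_M\int_{(a,b)\setminus G}w.
\]
Since $G\subset O$, summation over the components proves (\ref{ray}).
\end{proof}

The next theorem shows that the true value stays forever in one of countably many convex regions
that can be computed from the data, and on which the log likelihood is almost concave.

\begin{theorem}\label{thm:loc}
Suppose that $[L^\flat]$ holds. Then there is a countable family of sequences
$(S^j_n)_{n\geq k(j)}$ of random open convex sets with the following properties.
\begin{description}
\item[(a)] $S^j_n$ takes countably many values, is $\calf_n$-measurable and decreases in $n$.
It lies in a non-random cube $D(j)$ that has closure in $\Theta$ and satisfies
$\sup_{D(j)}\varpi\leq2\inf_{D(j)}\varpi$.
\item[(b)] $\bbH_n$ is almost concave on $S^j_n$.
\item[(c)] $Q\big[\vartheta\in\bigcup_jS^j_\infty\big]=1$, where
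$S^j_\infty=\bigcap_{n\geq k(j)}S^j_n$.
\end{description}
\end{theorem}
\begin{proof}
Call an open dyadic cube $D$ admissible if $\overline D\subset\Theta$ and
$\sup_D\varpi\leq2\inf_D\varpi$. Write $\varpi(D)=\int_D\varpi\,d\theta$. The indices are the
triples $j=(M,k,D)$ with $M,k\in\bbN$ and $D$ admissible. Let $\cal P$ be an enumeration of the
interiors of the convex hulls of finite sets of rational points. It includes the empty set.

Fix $j$, and let $G_n=G_M(\bbH_{n-1},\bbH_n)$. The graph of $G_n$ is measurable with respect to
the product of the Borel $\sigma$-field and $\calf_n$. Put $S^j_k=D$ if $\bbH_k$ is almost concave
on $D$, and $S^j_k=\emptyset$ otherwise. For $n>k$, let $S^j_n$ be the first member of $\cal P$
such that $S^j_n\subset S^j_{n-1}$, $\bbH_n$ is almost concave on $S^j_n$, and
\begin{equation}\label{step}
\Pi_n\big((S^j_{n-1}\setminus S^j_n)\cap G_n\big)
\leq2C_M\,\Pi_n\big((S^j_{n-1}\setminus S^j_n)\setminus G_n\big)+2^{-n}\varpi(D).
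\end{equation}
Such a member exists, because the set $S'$ of Proposition \ref{prop:cut} is an increasing union of
members of $\cal P$. Properties (a) and (b) hold by construction.

To prove (c), let $A=\{\vartheta\notin\bigcup_jS^j_\infty\}$ and
\[
E=\{\vartheta\in G_M(\bbH_{n-1},\bbH_n)\text{ for all }n>k_0\}.
\]
By $[L^\flat]$, the union of these events over $M,k_0\in\bbN$ has $Q$-probability one. So it
suffices to show that $Q[A\cap E]=0$. Let $\eta>0$. Since the $\calf_k$ generate $\calf$, there
are $k\geq k_0$ with $2^{-k}<\eta$ and a set $B$ with $Q[B\triangle E]<\eta$, such that $B$ is a
finite union of products of a dyadic cube and an event in $\calf_k$. For every large $l$, we can
write $B=\bigcup_D(D\times F_D)$ up to a null set, where $D$ runs over the open dyadic cubes of side
$2^{-l}$ and $F_D\in\calf_k$.

Let $D$ be admissible and $j=(M,k,D)$. Multiply (\ref{step}) by $1_{F_D}$, take expectations, and
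sum over $n>k$. The events $\{\vartheta\in S^j_{n-1}\setminus S^j_n\}$ are disjoint, and
$E\subset\{\vartheta\in G_n\}$ for every $n>k$. Therefore
\[
Q\big[E\cap(D\times F_D)\cap\{\vartheta\in S^j_k\setminus S^j_\infty\}\big]
\leq2C_M\,Q\big[(D\times F_D)\setminus E\big]+2^{-k}\varpi(D).
\]
Let $A_l$ be the event that $\vartheta$ lies in an admissible cube of side $2^{-l}$ on which
$\bbH_k$ is almost concave. Summing over $D$, we obtain
$Q[A\cap E\cap B\cap A_l]\leq(2C_M+1)\eta$. A function with oscillation at most $4$ is almost
concave, so $Q[A_l]\to1$ by the continuity of $\bbH_k$ and $\varpi$. Hence
$Q[A\cap E]\leq(2C_M+2)\eta$, and $\eta$ is arbitrary.
\end{proof}

We now determine the shape of the posterior on these regions. We use the following form of the
martingale convergence theorem (Blackwell and Dubins \cite{BD}, Theorem 2): if $V_n$ are uniformly
bounded and $V_n\to V$ a.s., then $E_Q[V_n|\calf_n]\to E_Q[V|\calf]$ a.s.

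Let $L_{n,k}$ be the open set of $\theta$ such that $\sfe_k(\bbH_n;\theta,\alpha,\zeta)<1/k$ for
some $\zeta$ and some $\alpha$ with $|\alpha|<1/k$. Apply the convergence theorem to
$1\{\vartheta\in L_{n,k}\}$, $\phi(\vartheta)$ and $\phi(\vartheta)1\{\vartheta\in S^j_n\}$, with
$\phi$ in a countable convergence determining class of bounded continuous functions. Under
$[L^\flat]$, we obtain an event $\Omega_0\in\calf$, with $P_\theta[\Omega_0]=1$ for almost every
$\theta$, on which
\begin{equation}\label{omega0}
\begin{split}
&\Pi_n\to\Pi_\infty\quad\text{and}\quad1_{S^j_n}\Pi_n\to1_{S^j_\infty}\Pi_\infty
\quad\text{weakly, for all }j,\\
&\Pi_n(L_{n,k})\to1\quad\text{for all }k,\qquad
\Pi_\infty\big(\textstyle\bigcup_jS^j_\infty\big)=1.
\end{split}
\end{equation}

\begin{lemma}\label{lem:shape}
Fix $\omega\in\Omega_0$ and $j$ with $w:=\Pi_\infty(S^j_\infty)>0$, and write $S_n=S^j_n$.
\begin{description}
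\item[(a)] There exist $\theta_n\in S_n$, $\alpha_n$, $\zeta_n$ and $L<\infty$ such that
\begin{equation}\label{base}
\begin{split}
&|\alpha_n|\to0,\qquad\sfe_K(\bbH_n;\theta_n,\alpha_n,\zeta_n)\to0\quad(K>0),\\
&\bbH_n(\theta_n+\alpha_nu)-\bbH_n(\theta_n)\leq L\quad(u\in U_n,\ |u|\leq1)
\quad\text{for large }n,
\end{split}
\end{equation}
where $U_n=\alpha_n^{-1}(S_n-\theta_n)$.
\item[(b)] Suppose that $\theta_n\in S_n$, $\alpha_n$ and $\zeta_n$ satisfy (\ref{base}) along a
subsequence. Let
\[
Z_n(u)=\exp\big(\bbH_n(\theta_n+\alpha_nu)-\bbH_n(\theta_n)\big)
\frac{\varpi(\theta_n+\alpha_nu)}{\varpi(\theta_n)},
\]
extended by zero to $\bbR^\sfp$. Then $1_{S_\infty}\Pi_\infty=w\delta_a$ for some $a$. Along the
subsequence, $\theta_n\to a$, both $\zeta_n$ and $I_n=\int Z_n\,du$ are bounded, and
\begin{equation}\label{shape}
\int(1+|u|^2)\Big|1_{U_n}(u)Z_n(u)-\exp\Big(\zeta_n[u]-\frac12|u|^2\Big)\Big|\,du\to0.
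\end{equation}
\end{description}
\end{lemma}
\begin{proof}
(a) Let $y_n$ maximize $\bbH_n$ on $\overline{S_n}$, and let
$T_n=\{y\in S_n;\ \bbH_n(y)>\bbH_n(y_n)-L\}$. The map $y\mapsto(y+y_n)/2$ sends $S_n$ into itself.
By almost concavity,
\[
\int_{S_n}e^{\bbH_n}dy\geq2^{-\sfp}e^{-4}\int_{S_n}e^{(\bbH_n(y)+\bbH_n(y_n))/2}dy
\geq2^{-\sfp}e^{-4+L/2}\int_{S_n\setminus T_n}e^{\bbH_n}dy.
\]
For a large $L$ depending only on $\sfp$, it follows that $\Pi_n(T_n)\geq\Pi_n(S_n)/2\to w/2$.
By (\ref{omega0}), for each $k$ the set $T_n$ meets $L_{n,k}$ when $n$ is large. Choose
$\theta_n\in T_n\cap L_{n,k_n}$ with $k_n\to\infty$ slowly.

(b) If $u\in U_n$ and $|u|\geq1$, then $u/|u|\in U_n$, and (\ref{base}) gives
$\zeta_n[u/|u|]\leq L+2$ for large $n$. Apply Lemma \ref{lem:ac} (c) with $m=L+2$ on the segment
$[0,u]$. For $|u|\leq1$, use (\ref{base}) directly. We obtain
\begin{equation}\label{tail}
Z_n(u)\leq Ce^{-|u|}\qquad(u\in U_n)
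\end{equation}
with $C$ independent of $n$. Since $I_n^{-1}\int_{U_n}Z_n\,du=\Pi_n(S_n)\to w>0$, the sequence
$I_n$ is bounded. On the other hand, $I_n\geq\frac12\int_{|u|\leq1}e^{\zeta_n[u]}du$ for large $n$.
Thus $\zeta_n$ is bounded, and $I_n$ is bounded away from zero.

Now (\ref{tail}) and $|\alpha_n|\to0$ show that $\Pi_n(S_n\setminus U(\theta_n,\delta))\to0$ for
every $\delta>0$. The $\theta_n$ lie in a compact subset of $\Theta$. By (\ref{omega0}), each of
their limit points $a$ satisfies $1_{S_\infty}\Pi_\infty=w\delta_a$. In particular,
$\theta_n\to a\in S_\infty$. The measures $1_{S_n^c}\Pi_n$ converge weakly to
$1_{S_\infty^c}\Pi_\infty$, which has no atom at $a$. Therefore, for every $K$,
\[
\int_{U(0,K)\setminus U_n}Z_n\,du
=I_n\,\Pi_n\big((\theta_n+\alpha_nU(0,K))\setminus S_n\big)\to0.
\]
Together with (\ref{base}), this shows that the part of the integral (\ref{shape}) over $U(0,K)$
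tends to zero. The remaining part is uniformly small for large $K$, by (\ref{tail}) and the
boundedness of $\zeta_n$.
\end{proof}

The following theorem has no global assumption at all.

\begin{theorem}\label{thm:mix}
Suppose that $[L^\flat]$ holds. Then, for almost every $\theta^*$, the following statements hold
$P_{\theta^*}$-a.s.
\begin{description}
\item[(a)] $\Pi_\infty$ is purely atomic, and $\theta^*$ is one of its atoms.
\item[(b)] For each atom $a$, there are vectors $m_n(a)\to a$ and positive-definite matrices
$\Sigma_n(a)\to0$ such that
\begin{equation}\label{mix}
\Big\|\Pi_n-\sum_a\Pi_\infty(\{a\})\,N\big(m_n(a),\Sigma_n(a)\big)\Big\|\to0.
\end{equation}
\end{description}
\end{theorem}
\begin{proof}
Let $\omega\in\Omega_0$. By Lemma \ref{lem:shape}, the restriction of $\Pi_\infty$ to each
$S^j_\infty$ is zero or a point mass. These sets carry $\Pi_\infty$, so it is purely atomic.
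Since $\Pi_\infty$ is the conditional law of $\vartheta$, we have
$Q[\Pi_\infty(\{\vartheta\})>0]=1$. This proves (a).

Enumerate the indices $j$. For an atom $a$, let $j(a)$ be the first one with $a\in S^j_\infty$.
For $n\geq k(j(a))$, let $m_n(a)$ and $\Sigma_n(a)$ be the mean and the covariance matrix of
$\Pi_n(\,\cdot\,|S_n^{j(a)})$. For smaller $n$, define them arbitrarily. For any sequences as in
Lemma \ref{lem:shape} (b), the convergence (\ref{shape}) implies
\begin{equation}\label{mom}
\alpha_n^{-1}(m_n(a)-\theta_n)-\zeta_n\to0,\qquad
\alpha_n^{-1}\Sigma_n(a)(\alpha_n^{-1})^\star\to I_\sfp.
\end{equation}
Using the sequences of Lemma \ref{lem:shape} (a), we get $m_n(a)\to a$, $\Sigma_n(a)\to0$ and
\[
\big\|1_{S_n^{j(a)}}\Pi_n-\Pi_\infty(\{a\})N(m_n(a),\Sigma_n(a))\big\|\to0.
\]
This remains true if $S_n^{j(a)}$ is intersected with a fixed neighborhood of $a$. For a finite
set $A$ of atoms, choose these neighborhoods disjoint. Then the upper limit of the norm in
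(\ref{mix}) is at most $2\Pi_\infty(A^c)$, which can be made arbitrarily small.
\end{proof}

Let $j_n$ be the first index $j$ such that $k(j)\leq n$ and $\Pi_n(S^j_n)>1/2$. We define the
\emph{localized Bayesian estimator} by
\[
\hat\theta_n=\bigg[\int_{S_n^{j_n}}\exp(\bbH_n(\theta))\varpi(\theta)d\theta\bigg]^{-1}
\int_{S_n^{j_n}}\theta\exp(\bbH_n(\theta))\varpi(\theta)d\theta,
\]
and let $\hat\Sigma_n$ be the covariance matrix of $\Pi_n(\,\cdot\,|S_n^{j_n})$. If there is no
such index, both are given fixed values. These statistics are $\calf_n$-measurable, and their
definition does not use the scaling matrices.

\begin{theorem}\label{thm:bvm}
Suppose that $[L^\flat]$ and $[I]$ hold. Then, for almost every $\theta^*$, the following
statements hold $P_{\theta^*}$-a.s.
\begin{description}
\item[(a)] $\hat\theta_n\to\theta^*$, $\hat\Sigma_n\to0$ and
$\big\|\Pi_n-N(\hat\theta_n,\hat\Sigma_n)\big\|\to0$.
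\item[(b)] Let $(\alpha_n,\zeta_n)$ be the sequences given by $[L^\flat]$ at $\theta^*$, and define
$Z_n$ as in Lemma \ref{lem:shape} with $\theta_n=\theta^*$. Along every subsequence on which
$\zeta_n$ is bounded,
\[
\alpha_n^{-1}(\hat\theta_n-\theta^*)-\zeta_n\to0,\qquad
\int_{\bbR^\sfp}\Big|Z_n(u)-\exp\Big(\zeta_n[u]-\frac12|u|^2\Big)\Big|\,du\to0.
\]
\end{description}
\end{theorem}
\begin{proof}
By $[I]$, $\Pi_\infty=\delta_\vartheta$ $Q$-a.s. Hence $\Pi_n(S^j_n)\to1\{\theta^*\in S^j_\infty\}$
for every $j$, and $j_n=j(\theta^*)$ for all large $n$. So (a) follows from Theorem \ref{thm:mix}
and its proof.

Along a subsequence with bounded $\zeta_n$, the choice $\theta_n=\theta^*$ satisfies (\ref{base})
for $j=j(\theta^*)$. The first assertion of (b) is then (\ref{mom}). The second follows from
(\ref{shape}), because $\int_{U_n^c}Z_n\,du=I_n\Pi_n(S_n^c)\to0$.
\end{proof}

We restate the result in the notation of the QLA. For each $\theta^*$, let $a_n\in GL(\bbR^\sfp)$
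be deterministic, let $\Delta_n$ be random vectors, and let $\Gamma$ be a random matrix that is
positive-definite a.s. All of them may depend on $\theta^*$. Put
$\hat u_n=a_n^{-1}(\hat\theta_n-\theta^*)$ and
$\hat\bbZ_n(u)=\exp(\Delta_n[u]-\frac12\Gamma[u^{\otimes2}])$. Integrands are understood to vanish
when $\theta^*+a_nu\notin\Theta$.

\begin{theorem}\label{thm:qla}
Suppose that $[L^\flat]$ holds with $\alpha_n=a_n\Gamma^{-1/2}$ and
$\zeta_n=\Gamma^{-1/2}\Delta_n$. Then the large deviation estimate (\ref{ld}) holds for almost every
$\theta^*$ if and only if $[I]$ holds. In that case, for almost every $\theta^*$,
\begin{description}
\item[(a)] $\displaystyle\int_{\bbR^\sfp}\big|\bbZ_n(u)\varpi(\theta^*+a_nu)
-\hat\bbZ_n(u)\varpi(\theta^*)\big|\,du\to^p0$.
\item[(b)] $\hat u_n-\Gamma^{-1}\Delta_n\to^p0$.
\item[(c)] If $\sigma[\Gamma]\subset\calg\subset\calf$ and $\Delta_n$ converges $\calg$-stably to
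$\Delta$, then $\hat u_n$ converges $\calg$-stably to $\Gamma^{-1}\Delta$.
\end{description}
\end{theorem}
\begin{proof}
We have $P_{\theta^*}[\bbZ_n(u)>c]\leq1/c$ for every $u$. Apply this to the coordinate vectors and
their negatives. By (\ref{laq}), $\Delta_n$ is tight, and hence so is $\zeta_n$.

Assume $[I]$. If $X_n$ is either of the quantities in Theorem \ref{thm:bvm} (b), then
$X_n1\{|\zeta_n|\leq R\}\to0$ a.s.\ for every $R$. Therefore $X_n\to^p0$. A linear change of
variables gives (a) and (b). Statement (c) follows from (b), and (\ref{ld}) follows from (a) and the
tightness of $\Delta_n$.

Conversely, (\ref{laq}) implies
$\liminf_n\int_{|u|\leq1}\bbZ_n(u)\varpi(\theta^*+a_nu)du>0$ a.s. So (\ref{ld}) forces
$\Pi_n(U(\theta^*,\delta))\to^p1$ for every $\delta>0$. Then $\Pi_\infty=\delta_\vartheta$ $Q$-a.s.,
which gives $[I]$.
\end{proof}

\begin{remark}
(i) If $a_n$ is diagonal, (a) shows that the vector of the ordinary posterior medians also
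satisfies (b) and (c). No localization is needed for it.

(ii) Consider continuous time, with $\bbH_t(\theta)$ jointly continuous in $(t,\theta)$. Then
$[L]$ (ii) can be omitted. Given times $T_k\uparrow\infty$, take compact sets $D_k$ whose interiors
increase to $\Theta$. Subdivide $[T_k,T_{k+1}]$ so finely that, with $Q$-probability at least
$1-2^{-k}$, all increments of $\bbH$ are bounded by $1$ on $D_k$. By the Borel-Cantelli lemma, the
refined sequence of times satisfies $[L]$ (ii). Thus the results hold along $(T_k)$ when
$[L^\flat]$ is replaced by $[L]$ (i) for $t\to\infty$.

(iii) Suppose that the model has a nuisance parameter, possibly infinite-dimensional, with its own
prior. The integrated likelihood is a genuine likelihood for $\theta$. If it satisfies the
assumptions of Theorem \ref{thm:qla} and $[I]$, then the marginal posterior contracts at the rate
$a_n$. This contraction is a separate hypothesis in \cite{BK}, where the true value is fixed and the
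expansion is required only in probability.
\end{remark}

\section{Reduction to the observed information in ergodic statistics}\label{sec:erg}
When the limit information is deterministic, the local conditions can be checked without estimating
any supremum over the parameter. Suppose that $\bbH_n$ is of class $C^2$, and let
$a_n\in GL(\bbR^\sfp)$ be deterministic and independent of $\theta$. Put
\[
\Delta_n(\theta)=a_n^\star\partial_\theta\bbH_n(\theta),\qquad
\Gamma_n(\theta)=-a_n^\star\partial_\theta^2\bbH_n(\theta)a_n.
\]
\begin{description}
\item[{\bf[E]}] There exist $\kappa>0$ and a deterministic, locally H\"older continuous,
positive-definite matrix function $\Gamma(\theta)$ with the following properties.
\begin{description}
\item[(i)] $|a_n|=O(n^{-\kappa})$ and $\sup_n(|a_{n-1}^{-1}a_n|+|a_n^{-1}a_{n-1}|)<\infty$.
\item[(ii)] For every compact $D\subset\Theta$ and every $q>1$,
\[
\sup_{\theta\in D}E_\theta\big[|\Gamma_n(\theta)-\Gamma(\theta)|^q\big]^{1/q}=O(n^{-\kappa}).
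\]
\end{description}
\end{description}
Condition $[E]$ (ii) is $[T2]$ (iv) of \cite{Y21}, required locally uniformly in the true value.
It involves the Hessian at the true value only. The next theorem uses no counterpart of
$[T2]$ (i)--(iii), of the key index, or of the central limit theorem for the score. The singular
values of $a_n$ may be of different orders.

\begin{theorem}\label{thm:erg}
Suppose that $[E]$ holds. Then $[L^\flat]$ holds with $\alpha_n=a_n\Gamma(\theta)^{-1/2}$ and
$\zeta_n=\Gamma(\theta)^{-1/2}\Delta_n(\theta)$. If $[I]$ also holds, then the conclusions of
Theorems \ref{thm:bvm} and \ref{thm:qla} are valid, and
$\hat u_n\to^dN(0,\Gamma(\theta^*)^{-1})$ for almost every $\theta^*$.
\end{theorem}
\begin{proof}
Fix a compact set $D\subset\Theta$. For $\theta\in D$, define $\bbZ_n$, $\hat\bbZ_n$ and $r_n$ at
$\theta$, using $\Delta_n=\Delta_n(\theta)$ and $\Gamma=\Gamma(\theta)$. Let
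$\lambda_n=\sqrt{\log n}$, let $\Lambda$ bound the eigenvalues of $\Gamma(\cdot)$ on $D$, and put
$A_0=2\Lambda+5$. We claim that, for every $A>0$, there are numbers $\delta_n\to0$ such that
\begin{equation}\label{claim}
\sup_{\theta\in D}P_\theta\Big[|\Delta_n|>A_0\lambda_n\ \text{ or }\
\sup_{|u|\leq A\lambda_n}|r_n(u)|>\delta_n\Big]=O(n^{-2}).
\end{equation}

Let $V_n=\{u;\,|u|\leq\log n\}$. Note that
$\partial_u^2r_n(u)=\Gamma(\theta)-\Gamma_n(\theta+a_nu)$. By a change of measure, $[E]$ and the
H\"older continuity, there is $\gamma>0$, independent of $q$, such that
\[
E_\theta\big[\bbZ_n(u)|\partial_u^2r_n(u)|^q\big]
=E_{\theta+a_nu}\big[|\Gamma_n(\theta+a_nu)-\Gamma(\theta)|^q\big]=O(n^{-2\gamma q})
\]
uniformly in $\theta\in D$ and $u\in V_n$. Let $N=2\Lambda+AA_0+\Lambda A^2/2$, and choose $q>\sfp$
with $\gamma q\geq N+4$. By Markov's inequality, outside an event of probability $O(n^{-2})$,
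\begin{equation}\label{markov}
\int_{V_n}\bbZ_n\,du\leq n^3,\qquad\int_{V_n}\bbZ_n|\partial_u^2r_n|^q\,du\leq n^{3-2\gamma q}.
\end{equation}

Assume (\ref{markov}), with $n$ large. Let $B\subset V_n$ be a closed ball that contains $0$ and on
which $\hat\bbZ_n\geq n^{-N}$. If $|r_n|\leq1$ on $B$, then $\bbZ_n\geq n^{-N-1}$ there, and so
$\|\partial_u^2r_n\|_{L^q(B)}\leq n^{-\gamma}$. Morrey's inequality bounds the oscillation of
$\partial_ur_n$ on a ball of radius $s$ by $Cs^{1-\sfp/q}$ times this norm. Since $r_n$ and
$\partial_ur_n$ vanish at $0$,
\begin{equation}\label{morrey}
\sup_B|r_n|\leq\delta_n:=C(\log n)^2n^{-\gamma}.
\end{equation}
The same argument applies to the balls $tB\subset B$, $0<t\leq1$. The function
$t\mapsto\sup_{tB}|r_n|$ is continuous, starts from zero, and takes no value in $(\delta_n,1]$.
Hence (\ref{morrey}) holds without the proviso $|r_n|\leq1$.

If $\Delta_n\neq0$, first take for $B$ the ball of radius $\lambda_n$ centered at
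$\lambda_n\Delta_n/|\Delta_n|$. On this ball $\Delta_n[u]\geq0$, so
$\hat\bbZ_n\geq n^{-2\Lambda}$. By (\ref{morrey}),
$\bbZ_n\geq n^{-2\Lambda-1}\exp((\lambda_n-1)|\Delta_n|)$ on the concentric unit ball. The first
inequality in (\ref{markov}) now gives $|\Delta_n|\leq A_0\lambda_n$. With this bound we may take
$B=\{u;\,|u|\leq A\lambda_n\}$, and (\ref{claim}) follows.

By the Borel-Cantelli lemma, $P_\theta$-a.s.\ we have $\zeta_n=O(\lambda_n)$ and
$\sfe_{K\lambda_n}(\bbH_n;\theta,\alpha_n,\zeta_n)\to0$ for every $K$. Remark \ref{rem:cond} (ii)
then gives $[L^\flat]$.

It remains to show that $\Delta_n\to^dN(0,\Gamma)$. We use a change of measure argument in the
manner of Sweeting \cite{Sw}. Fix $u$, and let $\theta_n=\theta+a_nu$. Since (\ref{claim}) is locally
uniform, the first step of the proof of Theorem \ref{thm:qla} shows that $\Delta_n(\theta_n)$ is tight
under $P_{\theta_n}$. By the expansion at $\theta_n$, so is
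$\bbH_n(\theta)-\bbH_n(\theta_n)=-\log\bbZ_n(u)$. Since
$E_\theta[\bbZ_n(u);\bbZ_n(u)>c]=P_{\theta_n}[\bbZ_n(u)>c]$, the sequence $\bbZ_n(u)$ is uniformly
integrable under $P_\theta$. Thus every limit in law $\Delta$ of a subsequence of $\Delta_n$ satisfies
$E[\exp(\Delta[u]-\frac12\Gamma[u^{\otimes2}])]=1$ for all $u$. Its law is therefore $N(0,\Gamma)$.
\end{proof}

\section{Sharpness of the conditions}\label{sec:sharp}
The usual definition of LAQ asks for convergence in probability in (\ref{laq}). Under that definition
the conclusions of Section \ref{sec:main} can fail for every estimator, even if the convergence is
uniform in the parameter.

\begin{theorem}\label{thm:ce}
Let $c_n\to\infty$ be any sequence of positive numbers. There exists a model with $\Theta=(0,1)$ and
smooth $\bbH_n$ that has the following properties.
\begin{description}
\item[(a)] With $a_n=n^{-1/2}$ and $\Gamma=1$, (\ref{laq}) holds in probability and
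$\Delta_n\to^dN(0,1)$, both uniformly in $\theta^*$. Moreover, $[I]$ holds, and $[L]$ (ii) holds with
$\alpha_n=n^{-1/2}$.
\item[(b)] For any estimators $\tilde\theta_n$ and any subsequence, the set of $\theta$ for which
$c_n(\tilde\theta_n-\theta)$ is tight under $P_\theta$ along the subsequence is Lebesgue null.
\end{description}
\end{theorem}
\begin{proof}
Let $T_j=4^{N_j}$ for $j\geq1$, where the $N_j$ are independent and uniformly distributed on
$\{j^2+1,\dots,j^2+j\}$. These variables generate $\calf_0$, and their law does not depend on $\theta$.
Put $\varphi_n=1$ for $n\leq T_1$ and $\varphi_n=\sqrt{T_j}$ for $T_j<n\leq T_{j+1}$. For each
$\ep>0$, the interval $[\ep n,n]$ contains a bounded number of powers of $4$. The probability that one
of them is some $T_j$ tends to zero. Hence $\varphi_n^2/n\to^p0$.

Choose non-decreasing positive integers $j(n)\to\infty$ such that $j(n)=o(n)$ and
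$2^{j(n)^2+j(n)}=o(c_n)$. Let $s_n=1\{j(n)>j(n-1)\}$ and $\sigma_n=\sum_{i\leq n}s_i$. Then
$\sigma_n\to\infty$ and $\sigma_n\leq j(n)$. We observe
\begin{equation}\label{model}
Y_n=g_n(\theta)+\xi_n,\qquad
g_n(\theta)=\big(\varphi_n^{-1}\cos\varphi_n\theta,\ \varphi_n^{-1}\sin\varphi_n\theta,\ s_n\theta\big),
\end{equation}
where the $\xi_n$ are independent standard normal vectors in $\bbR^3$, independent of $\calf_0$.

(a) Under $P_\theta$,
\[
-\partial^2\bbH_n(y)=n+\sigma_n-\sum_{i\leq n}\big(1-\cos\varphi_i(y-\theta)\big)
-\sum_{i\leq n}\xi_i[g_i''(y)].
\]
We have $|g_i''|\leq\varphi_n$ and $|g_i'''|\leq\varphi_n^2$ for $i\leq n$. Bound the last sum by its
absolute value at $\theta$ plus the integral of the absolute value of its derivative. This gives
\[
E_\theta\Big[\sup_{|u|\leq K}\big|n^{-1}\partial^2\bbH_n(\theta+n^{-1/2}u)+1\big|\,\Big|\,\calf_0\Big]
\leq\frac{\sigma_n}n+\frac{\varphi_n}{\sqrt n}+(K^2+2K)\frac{\varphi_n^2}n\to^p0.
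\]
Also $\partial\bbH_n(\theta)$ has the law $N(0,n+\sigma_n)$. This proves the first assertion. The third
coordinates of the $Y_n$ give a strongly consistent estimator, so $[I]$ holds. The supremum in
$[L]$ (ii) is at most $\sqrt{2/n}\,|\xi_n|+1/n$, which tends to zero a.s.

(b) Let $h_n=2\pi/\sqrt{T_{j(n)}}$. Then $h_n\to0$ and $c_nh_n\to\infty$, uniformly on $\Omega$.
For $i>T_{j(n)}$, the number $\varphi_ih_n$ is a multiple of $2\pi$. Therefore
\[
\sum_{i\leq n}|g_i(\theta+h_n)-g_i(\theta)|^2\leq(T_{j(n)}+\sigma_n)h_n^2\leq8\pi^2.
\]
Given $\calf_0$, the two error probabilities of any test between $\theta$ and $\theta+h_n$ thus sum to
at least an absolute constant $c>0$. In particular,
$p_n(\theta)=P_\theta[|\tilde\theta_n-\theta|\geq h_n/2\,|\,\calf_0]$ satisfies
$p_n(\theta)+p_n(\theta+h_n)\geq c$. Let $B$ be the Borel set in (b). Integrating over $B\cap(B-h_n)$ and
taking expectations, we obtain
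\[
2\int_BP_\theta\big[|\tilde\theta_n-\theta|\geq h_n/2\big]d\theta
\geq c\,E\big[{\rm Leb}(B\cap(B-h_n))\big]\to c\,{\rm Leb}(B).
\]
Along the subsequence, the left-hand side tends to zero by dominated convergence. Hence
${\rm Leb}(B)=0$.
\end{proof}

\begin{remark}
Condition $[L]$ (ii) cannot simply be dropped. Take $c_n=\sqrt n$ in Theorem \ref{thm:ce}. By the
Borel-Cantelli lemma, there is a subsequence $(n_k)$ along which (\ref{laq}) holds a.s.\ for every
$\theta^*$. The experiment with filtration $(\calf_{n_k})$ satisfies $[L]$ (i) and $[I]$. Yet no estimator
attains the rate $n_k^{-1/2}$ on a set of positive measure.
\end{remark}

\begin{remark}
The exceptional null set is necessary, even if $[L]$ and $[I]$ hold at every parameter. Let
$\Theta=(-1,1)$, $m_k=2^{k^4}$ and $t_k=k/\sqrt{m_k}$. Observe $Y_n=g_n(\theta)+\xi_n$ with independent
$N(0,1)$ errors, where $g_n(\theta)=\theta$ for $n\leq m_1$. For $m_k<n\leq m_{k+1}$, let $g_n$ be a smooth
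function that equals $\theta$ outside $(t_k,4t_k)$ and vanishes on $[2t_k,3t_k]$.

The sample mean is strongly consistent at every $\theta$. Near any $\theta\neq0$, all but finitely many
$g_n$ are the identity. At $\theta=0$, $\log\bbZ_n$ is exactly quadratic on $|u|\leq k$ when $n>m_k$. So
$[L]$ holds everywhere with $\alpha_n=n^{-1/2}$. However, under $P_0$ and for $n=m_{k+1}$, we have
$\bbH_n(\theta)-\bbH_n(0)=O_p(k^2)$ uniformly on $[2t_k,3t_k]$. This interval has length at least
$2^{2k^3}$ in the variable $u$. Thus (\ref{ld}) fails at $\theta^*=0$.
\end{remark}

\begin{remark}
The estimate (\ref{ld}) cannot be improved to a PLD inequality under our assumptions. In (\ref{model}), take
$\varphi_n=4\pi$ for all $n$, and let $\sigma_n\to\infty$ with $\sigma_n=o(\log n)$. Then $[L]$ and $[I]$ hold,
and Theorem \ref{thm:qla} applies. But the limit of $n^{-1}(\bbH_n(\theta)-\bbH_n(\theta^*))$ has period $1/2$,
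so the key index of \cite{Y21} is zero. For $\theta^*<1/2$ we have $\log\bbZ_n(\sqrt n/2)=O_p(\sigma_n)$, which
is incompatible with the PLD inequality. If instead $s_n=0$ for all $n$, then $[I]$ fails, and the mixture in
Theorem \ref{thm:mix} has two components.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BK} Bickel, P.J., Kleijn, B.J.K.: The semiparametric Bernstein-von Mises theorem.
Ann. Statist. {\bf40}, 206--237 (2012)
\bibitem{BD} Blackwell, D., Dubins, L.: Merging of opinions with increasing information.
Ann. Math. Statist. {\bf33}, 882--886 (1962)
\bibitem{Doob} Doob, J.L.: Application of the theory of martingales. In: Le Calcul des Probabilit\'es et ses
Applications, pp. 23--27. CNRS, Paris (1949)
\bibitem{EM} Eguchi, S., Masuda, H.: Schwarz type model comparison for LAQ models.
Bernoulli {\bf24}, 2278--2327 (2018)
\bibitem{GGS} Ghosal, S., Ghosh, J.K., Samanta, T.: On convergence of posterior distributions.
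Ann. Statist. {\bf23}, 2145--2152 (1995)
\bibitem{HJ} Heyde, C.C., Johnstone, I.M.: On asymptotic posterior normality for stochastic processes.
J. Roy. Statist. Soc. Ser. B {\bf41}, 184--189 (1979)
\bibitem{HU} Hyers, D.H., Ulam, S.M.: Approximately convex functions.
Proc. Amer. Math. Soc. {\bf3}, 821--828 (1952)
\bibitem{IH} Ibragimov, I.A., Has'minskii, R.Z.: Statistical Estimation: Asymptotic Theory.
Springer, New York (1981)
\bibitem{KU} Kamatani, K., Uchida, M.: Hybrid multi-step estimators for stochastic differential equations based
on sampled data. Stat. Inference Stoch. Process. {\bf18}, 177--204 (2015)
\bibitem{Kut} Kutoyants, Yu.A.: Statistical Inference for Ergodic Diffusion Processes. Springer, London (2004)
\bibitem{LY} Le Cam, L., Yang, G.L.: Asymptotics in Statistics: Some Basic Concepts, 2nd edn.
Springer, New York (2000)
\bibitem{New} Newman, D.J.: Location of the maximum on unimodal surfaces.
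J. Assoc. Comput. Mach. {\bf12}, 395--398 (1965)
\bibitem{Rob} Robinson, P.M.: The stochastic difference between econometric statistics.
Econometrica {\bf56}, 531--548 (1988)
\bibitem{Sw} Sweeting, T.J.: Uniform asymptotic normality of the maximum likelihood estimator.
Ann. Statist. {\bf8}, 1375--1381 (1980)
\bibitem{SA} Sweeting, T.J., Adekola, A.O.: Asymptotic posterior normality for stochastic processes revisited.
J. Roy. Statist. Soc. Ser. B {\bf49}, 215--222 (1987)
\bibitem{UY} Uchida, M., Yoshida, N.: Quasi likelihood analysis of volatility and nondegeneracy of statistical
random field. Stochastic Process. Appl. {\bf123}, 2851--2876 (2013)
\bibitem{WT} Weng, R.C., Tsai, W.-C.: Asymptotic posterior normality for multiparameter problems.
J. Statist. Plann. Inference {\bf138}, 4068--4080 (2008)
\bibitem{Y11} Yoshida, N.: Polynomial type large deviation inequalities and quasi-likelihood analysis for
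stochastic differential equations. Ann. Inst. Statist. Math. {\bf63}, 431--479 (2011)
\bibitem{Y21} Yoshida, N.: Simplified quasi-likelihood analysis for a locally asymptotically quadratic random
field. arXiv preprint (2021)
\end{thebibliography}
\end{document}
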